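# A Short Proof of the Uniqueness Theorem for Archetypal Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The uniqueness theorem of Mørup and Hansen says that a change of basis between two solutions of archetypal analysis (AA) can only permute the components. We prove it in a few lines from the fact that an average is at most its largest term. The theorem on non-negative matrices with non-negative inverses, on which the original argument rests, is not needed. The statement printed in 2010 lacks a hypothesis and is false, as we show by example. We therefore prove the authors' corrected statement of 2012, at full strength, and deduce every instance of the 2010 statement that is true. The same inequality bounds the ambiguity when the added hypothesis holds only approximately.

## 1. INTRODUCTION

Matrix decompositions describe a data matrix $X\in\mathbb R^{M\times N}$ by $K$ features, the columns of $A$, and their weights $S$. A basic obstacle to interpreting the features is that

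$$X\approx AS=(AQ^{-1})(QS)\tag{1.1}$$

for every invertible $K\times K$ matrix $Q$. This is called rotational ambiguity, and constraints on the factors may remove it. For non-negative matrix factorization (NMF), conditions under which they do were given by Donoho and Stodden [1] and Laurberg et al. [2]. For topic models it is known to be enough that each topic has both a word and a document of its own; see the discussion in [3].

Archetypal analysis, due to Cutler and Breiman [4], takes the features to be averages of observations and approximates the observations by averages of features. Mørup and Hansen [5, Theorem 1] stated that $Q$ must then be a permutation, provided each feature uses an observation that no other feature uses. Their journal version [6], as restated in the survey [7, Theorem 2], adds the corresponding condition on $S$. The argument in [5] aims to show that $Q$ and $Q^{-1}$ are both non-negative. It then applies the classical theorem that such a matrix is a permutation matrix times a diagonal matrix [8, 9].

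In this paper we show the following.

- The uniqueness theorem follows from one scalar inequality, with no auxiliary theorem.
- The same inequality gives a quantitative version of the theorem.
- The hypothesis of [5] alone does not suffice, even for global minimizers with affinely independent archetypes.

## 2. ARCHETYPAL ANALYSIS AND ROTATIONAL AMBIGUITY

Call a matrix *stochastic* if it is non-negative and each of its columns sums to one. We write $\mathbf 1$ for the all-ones vector and $e_k$ for the $k$th unit vector. The AA problem is

$$\min_{C,S}\ \|X-XCS\|_F^2,\qquad C\in\mathbb R^{N\times K}\text{ and }S\in\mathbb R^{K\times N}\text{ stochastic}.\tag{2.1}$$

The archetypes $a_k$ are the columns of $XC$. As in [5], uniqueness means that solutions $(C,S)$ and $(CQ^{-1},QS)$ can coexist only when $Q$ is a permutation matrix. Two conditions are relevant:

**(C)** For each $k$, some row of $C$ is a positive multiple of $e_k^\top$.

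**(S)** For each $k$, some column of $S$ is a positive multiple of $e_k$, and hence equals $e_k$.

The statement in [5] assumes (C). The corrected statement assumes both.

### 2.1. Uniqueness of AA by averaging

**Theorem 1** (Mørup and Hansen). *Let $C$, $S$, $\tilde C=CQ^{-1}$ and $\tilde S=QS$ be stochastic, and assume* (C) *and* (S)*. Then $Q$ is a permutation matrix.*

*Proof.* Put $P=Q^{-1}$. By (C), each row of $P$ is a positive multiple of a row of $CP=\tilde C$, and $\mathbf 1^\top P=\mathbf 1^\top CP=\mathbf 1^\top$. So $P$ is stochastic. Since $S=P\tilde S$,

$$s_{k,n}=\sum_j p_{k,j}\,\tilde s_{j,n}\le\max_j p_{k,j}.\tag{2.2}$$

By (S) the left side is $1$ for some $n$. So row $k$ of $P$ contains a $1$, and the column containing it is $e_k$. Thus the $K$ columns of $P$ are $e_1,\dots,e_K$ in some order. □

The proof uses neither the data nor optimality, so the theorem holds for any loss function. The number of columns of $S$ is also irrelevant.

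Deducing $P\ge0$ from (C) is a step taken from [5]. The principle behind (2.2), that a vertex of a simplex is not an average of other points of the simplex, is standard and is used for separable NMF in [10]. The simplification comes from applying it directly to $S=P\tilde S$, which removes the steps shown in Table 1. The fact that a stochastic matrix with a stochastic inverse is a permutation [9] is now a consequence, namely the case $C=S=I$.

| Step | Argument of [5], with (S) added | Proof above |
|---|---|---|
| Unit sums and $Q^{-1}\ge0$ | used | used |
| $Q\ge0$ | used | not needed |
| Theorem on non-negative inverses | invoked without proof | replaced by (2.2) |
| Removal of the diagonal scaling | used | not needed |

**Table 1.** The steps of the two proofs. We take the statement of [6] from [7] and have not been able to consult the proof in [6].

### 2.2. The statement without a condition on S

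Under (C) alone, the argument in [5] breaks where it infers $Q\ge0$ from the stochasticity of $S$ and $QS$. One might instead assume $Q\geq 0$, or read (C) as a requirement on both solutions. Theorem 1 covers both readings, and each describes exactly the cases in which the conclusion of [5] is true.

**Corollary 1.** *Let $C$ and $\tilde C=CQ^{-1}$ be stochastic, and let $C$ satisfy* (C)*. The following are equivalent:*

1. *$\tilde C$ also satisfies* (C)*.*
2. *$Q\ge0$.*
3. *$Q$ is a permutation matrix.*

*Proof.* Under 1, each row of $Q$ is a positive multiple of a row of $\tilde CQ=C$, which gives 2. Under 2, $Q$ is stochastic, because $\mathbf 1^\top Q=\mathbf 1^\top\tilde CQ=\mathbf 1^\top$. Theorem 1 with $S=I$ then gives 3. Finally, 3 implies 1 because permuting columns preserves (C). □

### 2.3. Approximate uniqueness

A fitted model may give each archetype a large weight in some observation without any weight being exactly one. Then $Q$ can have negative entries, and the theorem on non-negative inverses does not apply. Inequality (2.2) still does.

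**Theorem 2.** *Let $C$, $S$, $\tilde C=CQ^{-1}$ and $\tilde S=QS$ be stochastic, and assume* (C)*. Suppose each row of $S$ has an entry at least $1-\varepsilon$, where $0\le\varepsilon<1/2$. After relabelling the components of $(\tilde C,\tilde S)$, every entry of $Q^{-1}-I$ is at most $\varepsilon$ in absolute value. In any norm, the columns $\tilde a_k$ of $X\tilde C$ then satisfy*

$$\|\tilde a_k-a_k\|\le\varepsilon\max_i\|a_i-a_k\|.$$

*Proof.* As before, $P=Q^{-1}$ is stochastic. By (2.2), each row of $P$ has an entry at least $1-\varepsilon>1/2$. No column can hold two such entries, so we may relabel to put them on the diagonal. The off-diagonal entries of column $k$ then sum to $1-p_{k,k}\le\varepsilon$. This gives the first claim, and the second follows from $\tilde a_k-a_k=\sum_{i\ne k}p_{i,k}(a_i-a_k)$. □

## 3. RESULTS ON TWO DATA SETS

We give two data sets on which the statement printed in [5] fails. Section 2 does not depend on them.

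**Three points on a line:** Let $X=(0\ \ 1\ \ 2)$, $K=3$, $0<\varepsilon<1/2$ and

$$P=\begin{pmatrix}1&\varepsilon/2&0\\0&1-\varepsilon&0\\0&\varepsilon/2&1\end{pmatrix}.$$

Since $XP=X$, both $(C,S)=(I,P)$ and $(\tilde C,\tilde S)=(P,I)$ solve (2.1) with zero error. The matrix $C=I$ satisfies (C), yet the two solutions are related by $Q=P^{-1}$, which is not a permutation. The example also attains the entrywise bound of Theorem 2.

**A trapezoid:** The first example has more archetypes than extreme points, a known source of non-uniqueness [7]. Excluding that case does not repair the statement. Take $K=3$, and let the data consist of

- $m$ copies each of $v_-=(-2,0)$, $v_+=(2,0)$ and $w=(0,2)$;
- one copy each of $u_-=(-12,3)$ and $u_+=(12,3)$.

Their convex hull $H$ is the trapezoid with vertices $v_\pm,u_\pm$. Problem (2.1) asks for a possibly degenerate triangle in $H$ that minimizes the sum of squared distances to the data. An optimal triangle $T_m$ exists by compactness. Its error is positive, since $H$ has four extreme points.

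We first locate $T_m$. The triangle $v_-v_+w$ has error independent of $m$, so the distances from $v_\pm$ and $w$ to $T_m$ tend to zero as $m\to\infty$. Pass to a subsequence along which the vertices converge. The limit triangle lies in $H$ and contains $w$ and the extreme points $v_\pm$. We may therefore label the vertices of $T_m$ so that $a_\pm\to v_\pm$ and $a_0\to(x,y)$, where $|x|\le y-2\le1$.

For large $m$, the points of $T_m$ nearest to $u_\pm$ and $v_\pm$ all lie on the base $[a_-,a_+]$. We check this for $u_+$ and $v_+$, the other two cases being mirror images.

- The inner products of $u_+-a_+$ with $a_--a_+$ and with $a_0-a_+$ tend to $-40$ and to $10(x-2)+3y\le-1$. So the point nearest to $u_+$ is $a_+$.
- The point $z$ nearest to $v_+$ lies on the boundary of $T_m$ and tends to $v_+$. If it is not on the base, it lies strictly inside the side $[a_+,a_0]$ and has positive height. Then $v_+-z$ is a non-negative multiple of the outward normal of that side. This normal has positive second coordinate, since its direction tends to that of $(y,2-x)$. So $v_+$ has positive height, a contradiction.

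Hence every triangle in $H$ that has base $[a_-,a_+]$ and contains $w$ is optimal. For large $m$ this includes the triangles with apex

$$b=\tfrac12w+\tfrac14(u_-+u_+)=(0,\tfrac52)\qquad\text{and}\qquad\tilde b=\tfrac{19}{20}b+\tfrac1{20}a_+,$$

because $w$ is interior to both limit triangles.

Let the columns of $C$ represent $a_-,a_+,b$. For $b$ use the combination displayed above. Write $a_-$ and $a_+$ as averages of the vertices of $H$, using the first copies of $v_\pm$ for $a_-$ and the second copies for $a_+$. Both have height less than $3$, so each gives positive weight to a copy that no other column uses. Only $b$ uses $w$, so (C) holds.

Let $P$ have columns $e_1$, $e_2$ and $(e_2+19e_3)/20$. Then $\tilde C=CP$ represents $a_-,a_+,\tilde b$. Choose $\tilde S$ optimal for $\tilde C$ and put $S=P\tilde S$. Both pairs are global minimizers with affinely independent archetypes. They are related by $Q=P^{-1}$, which is not a permutation.

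## 4. DISCUSSION

The uniqueness theorem for AA comes down to two observations. Condition (C) makes the columns of $Q^{-1}$ probability vectors, and condition (S) forces every unit vector to be among them. The second observation is an inequality, so it also gives a bound when (S) is only nearly satisfied. That bound compares exactly equivalent solutions. Robustness to noise in the data is a different question, studied for a related estimator in [11].

The examples show that (S) cannot simply be dropped, so both conditions should be checked on a fitted model before the theorem is invoked. Like the original theorem, our results concern solutions related by a change of basis and make no claim about other minimizers of (2.1).
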